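\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\kk}{\Delta t}

\begin{document}

\title{Random round-off errors and the reliability of computed stability factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A posteriori error estimates for ordinary differential equations use a dual problem that involves the unknown exact solution. In practice it is linearised about the computed solution. We ask how many guard digits, beyond those called for by the resulting stability factor, justify this on an interval $[0,T]$. We assume a uniformly analytic single-step scheme, a step size at which discretisation does not dominate round-off, and independent, centred, bounded round-off errors, which either have bounded densities or, for small steps, are random signs. We prove that $O(T/\log T)$ guard digits suffice. For large $T$, outside an event of probability $1/T$, a computed estimate that stays below $\exp(-C_0T/\log T)$ agrees with the true error to within a factor $e^{\sqrt T}$. The same holds for the difference between two independent runs. No hyperbolicity or ergodicity is assumed. Planar nonautonomous examples show that the order $T/\log T$ is optimal, and that without randomness nearly half of all the digits may be needed as guard digits.
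\end{abstract}

\section{Introduction}

Let $u:[0,T]\to\real^N$ solve the initial value problem
\begin{equation}\label{eq:ivp}
  \dot u(t)=f(u(t),t),\quad t\in(0,T],\qquad u(0)=u_0,
\end{equation}
and let $U$ be computed by a single-step method with step size $\kk$ and machine precision $\epsilon$. Our aim is to determine when a stability factor computed from $U$ alone gives the true size of $U-u$, on intervals so long that this factor may be exponentially large.

Stability factors are norms of the solution of a linear dual problem~\cite{EEHJ,BR}, and they have been used to measure the computability of chaotic systems since the work of Estep and Johnson~\cite{EJ}. Kehlet and Logg~\cite{KL} brought round-off into this framework. Modelling the round-off errors as random signs, they arrived at an error of size $S\epsilon/\sqrt{\kk}$, where $S$ is the $L^2$ norm of the dual solution. For the Lorenz system they measured $S\sim10^{0.388T}$ and inferred that about 400 digits are needed to reach $T=1000$~\cite{KL,KL2}.

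The coefficient of that dual problem is the Jacobian of $f$ averaged between $U$ and the unknown $u$. What can be computed is the linearisation about $U$. The standard justification of this substitution is an argument of Newton--Kantorovich type, as used in shadowing~\cite{CKP}. With local errors of size $\sigma$, it gives $\|e\|\lesssim S(\sigma+\|e\|^2)$ for the error $e$, which closes when $\sigma S^2\ll1$. It thus requires twice as many digits as the estimate itself. That linearisation along a single trajectory can mislead is known as the Perron effect~\cite{LK}. Moreover, for nonlinear $f$ the dual solution depends on the round-off errors, whereas the mean square calculation in~\cite{KL} treats it as fixed.

Validated integrators~\cite{NJC} avoid these questions by enclosing the nonlinear terms along with the solution, but this does not tell us what the stability factor alone is worth. Another approach is to compare randomly perturbed runs. In stochastic arithmetic~\cite{Vignes} its justification assumes that first order terms dominate, a point criticised by Kahan~\cite{Kahan}. For randomised integrators, \cite{CGSSZ,LSS} prove a priori upper bounds with constants that grow exponentially in $T$, and~\cite{AG} gives numerical evidence that the spread of an ensemble follows the error for the Lorenz system.

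Here we show that randomness of the round-off errors makes both the computed stability factor and the comparison of two runs reliable far beyond the range $\sigma S^2\ll1$, including cases in which the first order terms do not dominate.

\section{Main result}\label{sec:main}

Let $t_m=m\kk$, where $0<\kk\le1$ and $T=M\kk\ge2$. We model the computation by
\begin{equation}\label{eq:model}
  U_0=u_0,\qquad U_m=\Psi_m(U_{m-1})+\epsilon\xi_m,\qquad m=1,\dots,M,
\end{equation}
where $\Psi_m$ is one step in exact arithmetic, and we write $\sigma=\epsilon/\sqrt{\kk}$. The norm $\|\cdot\|$ is Euclidean. We make the following assumptions, with a constant $L\ge1$.
\begin{itemize}
\item[(A1)] The real map $\Psi_m$ extends holomorphically to the open unit ball in $\complex^N$ centred at $u(t_{m-1})$. On this ball, $\|\Psi_m'-I\|\le L\kk$ and $\|(\Psi_m')^{-1}\|\le1+L\kk$.
\item[(A2)] The local errors $\tau_m=\Psi_m(u(t_{m-1}))-u(t_m)$ satisfy $\|\tau_m\|\le L\epsilon\sqrt{\kk}$.
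\item[(A3)] All components of $\xi_1,\dots,\xi_M$ are independent, have mean zero and lie in $[-1,1]$. Either (a) they all have densities bounded by $L$, or (b) they all take only the values $\pm1$.
\end{itemize}
Case (b) is the model of~\cite{KL}. For a bounded solution of an autonomous polynomial system and a fixed Runge--Kutta method of order $r$, (A1) and (A2) hold with $L$ independent of $T$ when $\kk$ is small and $\kk\lesssim\epsilon^{1/(r+1/2)}$. This is the range at or below the optimal step size of~\cite{KL}.

Given $m$ and a unit vector $v\in\real^N$, the \emph{computed dual solution} is defined by $Z_m=v$ and $Z_{k-1}=\Psi_k'(U_{k-1})^\top Z_k$. The \emph{computed stability factors} are
\[
  S(t_m;v)=\Bigl(\kk\sum_{k=1}^m\|Z_k\|^2\Bigr)^{1/2},\qquad
  S(t_m)=\max_{\|v\|=1}S(t_m;v).
\]
Let $\tilde U$ be an independent copy of $U$. We compare the true error, the computed estimate and the difference between the two runs:
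\[
  \EE=\max_m\|U_m-u(t_m)\|,\qquad
  \EE_S=\sigma\max_mS(t_m),\qquad
  \EE_2=\max_m\|U_m-\tilde U_m\|.
\]
A quantity that is undefined because a computation breaks down is taken to be $+\infty$.

We prove in Theorem~\ref{th:main} and Corollary~\ref{cor:digits} that, for large $T$ and with probability at least $1-1/T$,
\[
  \EE_S\le e^{-C_0T/\log T}\quad\Longrightarrow\quad
  e^{-\sqrt T}\,\EE_S\le\EE\le e^{\sqrt T}\,\EE_S ,
\]
and likewise with $\EE_2$ in place of $\EE_S$. Here $C_0=C_0(N,L)$, we assume $\sigma\le e^{-C_0T/\log T}$, and in case (b) we also assume $\kk\le e^{-\sqrt T}$. If the threshold is lowered to $e^{-\gamma T}$ with fixed $\gamma>0$, the factor $e^{\sqrt T}$ improves to a power of $T$.

We call $\log_{10}(1/\EE_S)$ the number of \emph{guard digits}. It is the excess of the effective precision $\log_{10}(1/\sigma)$ over the $\log_{10}\max_m S(t_m)$ digits that the estimate predicts will be lost. Thus $O(T/\log T)$ guard digits suffice. When $S$ grows exponentially, they are a vanishing fraction of the total. Section~\ref{sec:examples} shows that neither the randomness nor the order $T/\log T$ can be dispensed with.

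\section{Error analysis}

The proof regards the error as a holomorphic function of the perturbations. We show that this function is close to a polynomial of low degree for as long as it remains small. At a random point, such a polynomial and its gradient are both unlikely to be much smaller than its largest coefficient. Polynomial approximation of small-scale dynamics goes back to Yomdin~\cite{Yomdin}, and Lemma~\ref{lem:small} is an elementary relative of the sublevel set estimates in~\cite{CW,NSV}.

Choose $0=m_0<m_1<\dots<m_J=M$ so that each \emph{block} $(t_{m_{j-1}},t_{m_j}]$ has length between $1$ and $4$. Then $J\le T$. Put $A=e^{4L}$ and $B=A+1$. The error $e_m=U_m-u(t_m)$ satisfies $e_m=g_m(e_{m-1})+\nu_m$, where
\[
  g_m(x)=\Psi_m(u(t_{m-1})+x)-\Psi_m(u(t_{m-1})),\qquad
  \nu_m=\tau_m+\epsilon\xi_m .
\]
By (A1) and the Schwarz lemma, for $x,y$ in the complex unit ball,
\begin{equation}\label{eq:g}
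  \|g_m(x)-g_m(y)-(x-y)\|\le L\kk\,\|x-y\|,\qquad
  \|g_m'(x)-g_m'(0)\|\le2L\kk\,\|x\|.
\end{equation}
Let $F_j$ be the composition of the maps $g_m$ over block $j$, and let $F_j^\nu$ be the composition of the maps $g_m+\nu_m$. The map $F_j$ is holomorphic for $\|x\|<1/A$, with $\|F_j(x)\|\le A\|x\|$. We first replace all the errors made in a block by a single perturbation $\sigma\eta_j$ at its end, where
\[
  \eta_j=\frac1\sigma\sum_{k=m_{j-1}+1}^{m_j}g_{m_j}'(0)\cdots g_{k+1}'(0)\,\nu_k .
\]
The vectors $\eta_1,\dots,\eta_J$ are independent.

\begin{lemma}[One block]\label{lem:block}
Suppose that $\|\sum_{k=m_{j-1}+1}^{m}\nu_k\|\le s\sigma$ for all $m$ in block $j$, and let $s\sigma\le\beta<1/(2A)$. Then $\|\eta_j\|\le As$. For complex $x$ with $\|x\|\le\beta$, all intermediate values in the composition $F_j^\nu(x)$ have norm at most $2A\beta$, and
\[
  \|F_j^\nu(x)-F_j(x)-\sigma\eta_j\|\le16LA^3s\sigma\beta .
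\]
\end{lemma}

\begin{proof}
Let $y_m$ and $\bar y_m$ be the intermediate values in $F_j^\nu(x)$ and $F_j(x)$, and put $d_m=y_m-\bar y_m$. We have $\|\bar y_m\|\le A\beta$. While $y_m$ remains in the unit ball, \eqref{eq:g} gives $\|d_m\|\le s\sigma+L\kk\sum_{k<m}\|d_k\|$, so that $\|d_m\|\le As\sigma$ by Gr\"onwall's inequality. By induction, $\|y_m\|\le2A\beta<1$ throughout the block. The same argument with $g_m'(0)$ in place of $g_m$ bounds $\eta_j$.

By the second inequality in~\eqref{eq:g},
\[
  \|d_m-g_m'(0)d_{m-1}-\nu_m\|\le2L\kk\cdot2A\beta\cdot As\sigma .
\]
There are at most $4/\kk$ such defects, and each is amplified by a factor of at most $A$.
\end{proof}

We next allow arbitrary complex perturbations. For $w=(w_1,\dots,w_J)\in(\complex^N)^J$, let $|w|=\max_j\|w_j\|$ and define
\[
  x_0(w)=0,\qquad x_j(w)=F_j(x_{j-1}(w))+\sigma w_j,\qquad
  \mu_j(\rho)=\sup_{|w|\le\rho}\|x_j(w)\| .
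\]
We set $\mu_j(\rho)=\infty$ if $\mu_i(\rho)\ge1/A$ for some $i<j$. Otherwise $x_j$ is holomorphic near $\{|w|\le\rho\}$, and
\begin{equation}\label{eq:mu}
  \mu_j(\rho)\le A\mu_{j-1}(\rho)+\sigma\rho .
\end{equation}
These objects are deterministic.

\begin{lemma}[Continuation]\label{lem:cont}
Let $\sigma\le\delta$ and $b=\log(1/\delta)\ge8\log B$. Let $j^*$ be the first index with $\mu_{j^*}(1)>\delta^{1/2}$, or $j^*=J$ if there is none. Put
\[
  R=4B^{12T/b},\qquad\Lambda=\delta^{-1/R}.
\]
Then $\mu_j(\Lambda)\le\min(\delta^{1/4},B^T\Lambda\sigma)$ for all $j\le j^*$.
\end{lemma}

\begin{proof}
Since $B\le\delta^{-1/8}$, inequality~\eqref{eq:mu} gives $\mu_j(1)\le B\delta^{1/2}\le\delta^{3/8}$ for $j\le j^*$. Let $\ell=\lfloor b/(8\log B)\rfloor\ge b/(16\log B)$ and $\rho_i=\delta^{-2^{-i-1}}$. We claim that
\[
  \mu_j(\rho_i)\le\delta^{1/4}\quad\text{for }j\le\min(i\ell,j^*).
\]
This is trivial for $i=0$. Assume it for $i$, and let $j\le\min((i+1)\ell,j^*)$. Since $\sigma\rho_i\le\delta^{1/4}$, at most $\ell$ applications of~\eqref{eq:mu} give
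\[
  \mu_j(\rho_i)\le B^\ell\delta^{1/4}\le\delta^{1/8}<1/A .
\]
Apply Hadamard's three circles theorem to $\lambda\mapsto x_j(\lambda w)$ for $|w|\le1$. As $\rho_{i+1}=\sqrt{\rho_i}$, we obtain
\[
  \mu_j(\rho_{i+1})^2\le\mu_j(1)\,\mu_j(\rho_i)\le\delta^{3/8}\delta^{1/8}=\delta^{1/2},
\]
which proves the claim.

For $i=\lceil T/\ell\rceil$ we have $2^{i+1}\le4\cdot2^{16T\log B/b}\le R$, and hence $\rho_i\ge\Lambda$. This gives the first bound. The second follows by iterating~\eqref{eq:mu}.
\end{proof}

For a polynomial $P$, write $\Pi(P)=\max_\alpha|\partial^\alpha P(0)|$.

\begin{lemma}[Small values]\label{lem:small}
Let $\omega_1,\dots,\omega_J$ be independent random vectors in $\real^N$ with densities bounded by $c_0$. Let $P\ne0$ be a real polynomial on $(\real^N)^J$ of degree at most $D$, with $P(0)=0$. For $\rho\ge1$, $0<\theta\le1$ and $a\in\real$, the event
\[
  |\omega|\le\rho,\qquad
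  \min\bigl(\|\nabla P(\omega)\|,|P(\omega)-a|\bigr)<\frac12\Bigl(\frac{\theta}{4NJ\rho}\Bigr)^D\Pi(P)
\]
has probability at most $2c_0(2\rho)^{N-1}D^2\theta$.
\end{lemma}

\begin{proof}
Put $W=4NJ\rho$ and choose $\alpha$ to maximise $W^{|\alpha|}|\partial^\alpha P(0)|$. Then $k=|\alpha|$ satisfies $1\le k\le D$. For $|w|\le\rho$, Taylor's formula gives
\[
  |\partial^\alpha P(w)-\partial^\alpha P(0)|
  \le|\partial^\alpha P(0)|\sum_{\alpha'\ne0}\frac{(\rho/W)^{|\alpha'|}}{\alpha'!}
  =(e^{1/4}-1)\,|\partial^\alpha P(0)| .
\]
Thus $|\partial^\alpha P(w)|\ge y:=\frac12W^{-D}\Pi(P)$.

Choose polynomials $P_0=P-a,P_1,\dots,P_k=\partial^\alpha P$, each a first partial derivative of the preceding one. On the event in the lemma, there is an $i\in\{1,\dots,k\}$ with
\[
  |P_i(\omega)|\ge y\theta^{k-i},\qquad|P_{i-1}(\omega)|<y\theta^{k-i+1}.
\]
Consider a line in the direction of the $i$th differentiation. On it, $P_{i-1}$ has at most $D$ intervals of monotonicity, so these two inequalities hold on a set of length at most $2D\theta$. Condition on the vectors $\omega_j$ that do not contain this variable, and integrate over the remaining $N-1$ coordinates in $[-\rho,\rho]$. This bounds the probability for each $i$ by $2c_0(2\rho)^{N-1}D\theta$.
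\end{proof}

We shall use two published results, with absolute constants $c$.
\begin{itemize}
\item[(P1)] \cite[Theorem~1.1]{RV}. If a random vector has independent components with densities bounded by $L$, its orthogonal projection onto any subspace of dimension $N$ has density bounded by $(cL)^N$.
\item[(P2)] Yurinskii's coupling \cite[Chapter~10, Theorem~10]{Pollard}. Let $X=\sum X_k$ be a finite sum of independent, bounded, centred vectors in $\real^N$. Let $y>0$ and $\chi=Ny^{-3}\sum E\|X_k\|^3$. On a suitable extension of the probability space, there is a centred Gaussian vector with the covariance of $X$ whose distance from $X$ exceeds $3y$ with probability at most $c\chi(1+|\log\chi|/N)$.
\end{itemize}

\begin{theorem}[Two-sided error estimate]\label{th:main}
There is a constant $C=C(N,L)$ with the following property. Assume \textup{(A1)--(A3)}, fix a unit vector $z_T\in\real^N$, let $0<p<1$ and $\sigma\le\delta<1$, and put
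\[
  K=(T/p)^{\,C\exp(CT/\log(1/\delta))}.
\]
Suppose that $K\le1/\delta$, and in case \textup{(b)} also that $K\le1/\kk$. Then the following implication holds with probability at least $1-p$. If one of $\EE$, $\EE_S$, $\EE_2$ is at most $\delta$, then any two of them differ by a factor of at most $K$, and so do any two of
\[
  |\inner{z_T}{U_M-u(T)}|,\qquad
  S(T;z_T)\,\frac{\epsilon}{\sqrt{\kk}},\qquad
  |\inner{z_T}{U_M-\tilde U_M}| .
\]
\end{theorem}

\begin{proof}
Since $1/\delta\ge K\ge2^C$, Lemma~\ref{lem:cont} applies when $C$ is large. With its notation, put
\[
  D=8+\lceil8RT\log B/b\rceil,\qquad Q=DT/p,
\]
so that $B^T\le\Lambda^{D/8}$. The letter $c$ denotes constants that depend on $N$ and $L$ but not on $C$. We write $X\preceq Y$ for $X\le Q^{cD}Y$, and $X\approx Y$ if $X\preceq Y\preceq X$.

We have $R,D\le ce^{cT/b}$ and $\log Q\le D\log(T/p)$. For any prescribed $c_1$, we can therefore choose $C$ so that $Q^{12c_1RD}\le K$. With $\kappa=Q^{-c_1D}$, the hypotheses then give
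\begin{equation}\label{eq:kappa}
  \Lambda^{-1/2}\le\kappa,\qquad\delta^{1/4}\le\kappa,\qquad
  \text{and in case (b)}\quad\kk^{1/12}\le\kappa .
\end{equation}
We take $c_1$ large compared with the finitely many constants $c$ below, none of which depends on it.

\emph{Step 1: the perturbations.} On each block, the norms of the $\tau_m$ sum to at most $4L\sigma$, and each component of $\sum\epsilon\xi_m$ has variance at most $4\sigma^2$. By Kolmogorov's maximal inequality, there is an $s=Q^c$ such that, outside an event of probability $p/3$, the partial sum hypothesis of Lemma~\ref{lem:block} holds on every block of both runs.

Up to a constant vector, $\eta_j$ is the image of the round-off variables of block $j$ under a deterministic matrix $\mathsf M_j$. By (A1), $\mathsf M_j\mathsf M_j^\top\ge A^{-2}I$. In case (a), the matrix $(\mathsf M_j\mathsf M_j^\top)^{-1/2}\mathsf M_j$ has orthonormal rows, so (P1) shows that $\eta_j$ has density at most $c$. We then set $\omega_j=\eta_j$.

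In case (b), apply (P2) to $\eta_j-E\eta_j$ with $y=\kk^{1/12}$, independently for each block and each run. The third moments sum to at most $c\sqrt{\kk}$, so $\chi\le c\kk^{1/4}$. Restoring the mean, we obtain a Gaussian vector $\omega_j$ with density at most $c$, such that $\|\omega_j-\eta_j\|>3\kappa$ with probability at most $c\kappa$.

In both cases $|\omega-\eta|\le3\kappa$ for both runs, outside a further event of probability $p/3$. From now on we exclude these two events. In particular $|\omega|\le As+3$, and the same holds for the corresponding vector $\tilde\omega$ of the second run.

\emph{Step 2: a deterministic polynomial.} Fix $1\le j\le j^*$ and a real unit vector $v$. Let $P$ be the Taylor polynomial of degree $D$ at the origin of $G(w)=v^\top x_j(w)/\sigma$, and write $\Pi=\Pi_{j,v}=\Pi(P)$. The polynomial is real, $P(0)=0$, and $\nabla_{w_j}P(0)=v$. Hence $\Pi\ge N^{-1/2}$. By Lemma~\ref{lem:cont}, $|G|\le\Lambda^{1+D/8}$ for $|w|\le\Lambda$. Cauchy's estimates on complex lines through the origin give
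\begin{equation}\label{eq:taylor}
  |G(w)-P(w)|\le\Lambda^{1+D/8}\sum_{k>D}\Lambda^{-k/2}\le\kappa,
  \qquad|w|\le\sqrt\Lambda .
\end{equation}
By the definition of $\Pi$, we also have
\begin{equation}\label{eq:upper}
  |P(w)|+\|\nabla P(w)\|\preceq\Pi,\qquad|w|\le As+5 .
\end{equation}

\emph{Step 3: the computed solution and its dual.} Keep the round-off errors fixed. For $|w|\le1$, define $Y_0(w)=0$ and $Y_i(w)=F_i^\nu(Y_{i-1}(w))+\sigma w_i$, so that $Y_i(0)=e_{m_i}$. We claim that
\[
  Y_i(w)=x_i(\omega+w+\zeta)\quad\text{for }i\le j^*,
\]
where $\zeta=\zeta(w)$ satisfies $|\zeta|\le cs\kappa\le1$. Suppose that $\zeta_1,\dots,\zeta_{i-1}$ have been chosen. The argument of $x_{i-1}$ has norm at most $As+5\le\sqrt\Lambda$, so $\|Y_{i-1}(w)\|\le\delta^{1/4}$ by Lemma~\ref{lem:cont}. Lemma~\ref{lem:block} with $\beta=\delta^{1/4}$, together with Step~1, now supplies $\zeta_i$. It also shows that the computation stays in the balls of (A1) up to step $m_{j^*}$.

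The function $\Gamma(w)=v^\top Y_j(w)/\sigma$ is holomorphic for $|w|<1$. By \eqref{eq:taylor} and~\eqref{eq:upper}, it satisfies $|\Gamma(w)-P(\omega+w)|\preceq\kappa\Pi$ there. Cauchy's estimate gives
\begin{equation}\label{eq:close}
  |\Gamma(0)-P(\omega)|+\|\nabla\Gamma(0)-\nabla P(\omega)\|\preceq\kappa\Pi .
\end{equation}
Now $\sigma\Gamma(0)=\inner{v}{e_{m_j}}$. By the chain rule, $\nabla_{w_i}\Gamma(0)=Z_{m_i}$ for $i\le j$, where $Z$ is the computed dual solution with $Z_{m_j}=v$. By (A1), $\|Z_k\|$ is within a factor $A$ of $\|Z_{m_i}\|$ throughout block $i$. Consequently
\[
  A^{-1}\|\nabla\Gamma(0)\|\le S(t_{m_j};v)\le2A\|\nabla\Gamma(0)\| .
\]
Estimate~\eqref{eq:close} also holds for the second run, with $\tilde\omega$ and the same polynomial $P$.

\emph{Step 4: lower bounds.} Apply Lemma~\ref{lem:small} with $\rho=As+3$, once with $a=0$ and once, conditionally on the second run, with $a=P(\tilde\omega)$. Do this for every $j\le j^*$, with $v$ equal to $z_T$ or to a coordinate vector. There are at most $2(N+1)T$ applications. For a suitable $\theta=Q^{-c}$, the exceptional events have total probability at most $p/3$. Outside them, \eqref{eq:upper} and the lemma give
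\[
  |P(\omega)|\approx\|\nabla P(\omega)\|\approx|P(\omega)-P(\tilde\omega)|\approx\Pi .
\]
By the choice of $c_1$, the error in~\eqref{eq:close} is less than a quarter of each of these quantities. Hence
\begin{equation}\label{eq:three}
  |\inner{v}{e_{m_j}}|\approx\sigma S(t_{m_j};v)
  \approx|\inner{v}{U_{m_j}-\tilde U_{m_j}}|\approx\sigma\Pi_{j,v}.
\end{equation}

\emph{Step 5: conclusion.} Let $\Pi_j$ be the maximum of $\Pi_{j,v}$ over the coordinate vectors. For $j\le j^*$, \eqref{eq:taylor}, \eqref{eq:upper} and~\eqref{eq:three} give
\[
  \mu_j(1)\preceq\sigma\Pi_j\approx\|e_{m_j}\|\approx\sigma S(t_{m_j})
  \approx\|U_{m_j}-\tilde U_{m_j}\| .
\]
If $\mu_{j^*}(1)>\delta^{1/2}$, then $\EE$, $\EE_S$ and $\EE_2$ are all at least $Q^{-cD}\delta^{1/2}>\delta$, and there is nothing to prove.

Otherwise $j^*=J$, and~\eqref{eq:three} with $j=J$ and $v=z_T$ gives the comparison at the final time. For $m$ in block $j$, Lemma~\ref{lem:block} and (A1) give
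\[
  \|e_m\|\le2A\max(\|e_{m_{j-1}}\|,s\sigma),\qquad
  S(t_m)\le A\bigl(S(t_{m_{j-1}})+2\bigr),
\]
and likewise for the second run. Since $\Pi_j\ge N^{-1/2}$, each of $\EE$, $\EE_S$, $\EE_2$ is therefore $\approx\sigma\max_j\Pi_j$. All the implied factors are of the form $Q^{cD}\le K$.
\end{proof}

\begin{remark}
The theorem bounds the probability that a run is both reassuring and wrong. It does not bound the conditional probability of being wrong given a reassuring run. The comparison at the final time uses $S(T;z_T)$ itself and not its maximum over time, so it allows for stability factors that rise and fall again.
\end{remark}

\begin{corollary}[Guard digits]\label{cor:digits}
Assume \textup{(A1)--(A3)}. Let $C_0=4C$, let $T$ be sufficiently large in terms of $N$ and $L$, and let $\sigma\le\delta\le\exp(-C_0T/\log T)$. In case \textup{(b)}, assume $\kk\le e^{-\sqrt T}$. Then Theorem~\ref{th:main} applies with $p=1/T$, and $K\le e^{\sqrt T}$. In particular, with probability at least $1-1/T$,
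\[
  \EE_S\le\delta e^{-\sqrt T}\quad\Longrightarrow\quad\EE\le\delta
  \quad\Longrightarrow\quad\EE_S\le\delta e^{\sqrt T}.
\]
If also $\delta\le e^{-\gamma T}$ for some $\gamma>0$, then $K\le T^{2C\exp(C/\gamma)}$.
\end{corollary}

\begin{proof}
We have $\exp(CT/\log(1/\delta))\le T^{1/4}$. For large $T$, it follows that
\[
  \log K\le2CT^{1/4}\log T\le\sqrt T\le\log(1/\delta).
\]
The last assertion follows from the definition of $K$.
\end{proof}

\begin{remark}
Consider the Lorenz system with any fixed initial value, a fixed Runge--Kutta method of order $r$, and $\kk\lesssim\epsilon^{1/(r+1/2)}$. The extra condition in case (b) is then automatic for large $T$, since $\epsilon\le\delta$. If the computed stability factor grows like $10^{(\lambda+o(1))T}$, the corollary shows that $(\lambda+o(1))T$ effective digits are necessary and sufficient for the tolerance $\exp(-C_0T/\log T)$. Within the random model, this is the inference drawn in~\cite{KL,KL2} from the measured value $\lambda\approx0.388$. We do not prove that growth rate. We have also not evaluated $C$, so no particular computation is certified.
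\end{remark}

\begin{remark}
One may also add perturbations satisfying (A3) deliberately, with $\epsilon=\kk^{r+1/2}$, which is the scaling of~\cite{CGSSZ}. In exact arithmetic, Theorem~\ref{th:main} then compares the difference between two runs of the randomised integrator with its total error, discretisation included.
\end{remark}

\section{Examples}\label{sec:examples}

We give two examples in which the computed estimate fails. Both have $N=2$ and $\kk=1$, so that $\sigma=\epsilon$. They are built from the maps
\[
  H(x,y)=(2x,y/16),\qquad V_\phi(x,y)=(y+\phi(x),-x).
\]
Here $\phi(x)=x^2$ or $\phi(x)=2dx-x^2$, where $d=2^{-q}$ and $q$ is a large integer.

The map $H$ is the time-one flow of a linear field. The map $V_\phi$ is the time-one flow of $(0,\phi(x))$ followed by that of $\frac\pi2(y,-x)$. Multiplying these fields by continuous bump functions of $t$, we realise any sequence of such maps as the exact steps of a problem~\eqref{eq:ivp} in which $f$ is quadratic in $u$, with uniformly bounded coefficients. We take these exact steps as $\Psi_m$. Then $\tau_m=0$, and (A1) holds with $L=15$ provided that $\|u(t_m)\|\le2$ for all $m$.

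A \emph{cycle} consists of one step $V_\phi$ followed by $q$ steps $H$. Its effect is
\begin{equation}\label{eq:cycle}
  (x,y)\mapsto\bigl(d^{-1}(y+\phi(x)),\,-d^4x\bigr).
\end{equation}
It therefore acts on $a=x/d$ essentially as a quadratic map. This imitates renormalisation near a homoclinic tangency~\cite{PT}.

\subsection{Arbitrary round-off errors}

Under (A1) and (A2) with $\kk=1$, and for arbitrary $\xi_m\in[-1,1]^N$, linearisation about $U$ gives
\[
  \|e_m\|\le c\sqrt T\,S(t_m)\bigl(\epsilon+\max_{i<m}\|e_i\|^2\bigr)
\]
as long as the error is small. By induction, $\EE\le2c\sqrt T\,\EE_S$ whenever $\EE_S$ is at most a sufficiently small multiple of $\sqrt{\epsilon/T}$. The exponent $1/2$ of $\epsilon$ cannot be lowered.

\begin{theorem}\label{th:worst}
Let $0<\gamma<1/2$. There is a sequence of problems of the above form, with $\epsilon\to0$ and $T\le C_\gamma\log(1/\epsilon)$, and there are round-off errors $\xi_m\in[-1,1]^2$, such that
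\[
  \EE_S\le\epsilon^{1/2-\gamma}\qquad\text{and}\qquad\|U_M-u(T)\|\to1 .
\]
\end{theorem}

\begin{proof}
Fix $k\ge1$ with $2^{-k}<2\gamma$. Let $\epsilon=2d^{2-2^{-k}}$ and $u_0=(\epsilon/2,0)$. Take $q$ steps $H$, followed by $k$ cycles with $\phi(x)=x^2$. Then $T=q+k(q+1)\le C_\gamma\log(1/\epsilon)$.

Let $a_i$ be the value of $x/d$ for the exact solution after the first $q$ steps and $i$ cycles. By~\eqref{eq:cycle},
\[
  a_0=d^{-2^{-k}},\qquad a_{i+1}=a_i^2-d^3a_{i-1},
\]
with $a_{-1}=0$. Hence $a_i=(1+o(1))a_0^{2^i}$ as $q\to\infty$. Thus $u(T)\to(1,0)$, and $\|u(t_m)\|\le2$ throughout.

Choose $\xi_1=(-1,0)$ and $\xi_m=0$ for $m>1$. Then $U_m=0$ for all $m\ge1$. At the origin, $V_\phi'$ exchanges the coordinates up to sign. A component of a tangent vector is doubled at most $q$ times in succession, and it is multiplied by $d^4$ before it can be doubled again. Every product of consecutive Jacobians therefore has norm at most $1/d$. For large $q$,
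\[
  \EE_S\le\epsilon\sqrt T/d=2\sqrt T\,d^{1-2^{-k}}\le d^{1-2\gamma}\le\epsilon^{1/2-\gamma}. \qedhere
\]
\end{proof}

\subsection{Random round-off errors}

In the second example, almost all runs are drawn to the same wrong value at a very small scale. The contraction erases their sensitivity to earlier errors, and only then is the discrepancy magnified.

\begin{theorem}\label{th:sharp}
Let the components of the $\xi_m$ be independent and uniform on $[-1,1]$. There is a sequence of problems of the above form, with $T\to\infty$ and $\log_2(1/\epsilon)\sim T/2$, such that with probability tending to one
\[
  \max(\EE_S,\EE_2)\le\exp\Bigl(-\frac{T}{20\log T}\Bigr)
  \qquad\text{and}\qquad\|U_M-u(T)\|\ge\frac12 .
\]
\end{theorem}

\begin{proof}
Let $k=2\lceil\log_2q\rceil$, so that $q^2\le2^k\le4q^2$, and let $\epsilon=d^{k+1}\le d^5$. Start at $u_0=0$ and use three stages:
\begin{enumerate}
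\item $kq$ steps $H$;
\item one cycle with $\phi(x)=x^2$, and then $k$ cycles with $\phi(x)=2dx-x^2$;
\item $q$ steps $H$.
\end{enumerate}
The exact solution is $u\equiv0$, and $T\sim2kq\sim4q\log_2q$.

\emph{The error.} Let $a_i$ be the computed value of $x/d$ after stage~1 and $i$ cycles. Then $|a_0|\le1$. The density of $a_0$ is at most $1$, because $a_0$ has an independent summand that is uniform on $[-\frac12,\frac12]$. With probability at least $1-4q^{-1/4}$, both runs thus satisfy $|a_0|\ge q^{-1/4}$, which we now assume.

Round-off adds $O(\epsilon/d)$ to the first component of~\eqref{eq:cycle} and $O(\epsilon)$ to the second. As long as $|a_i|\le2$, we have $y=O(d^5)$ at the start of each cycle, and
\[
  a_1=a_0^2+O(d^3),\qquad1-a_{i+1}=(1-a_i)^2+O(d^3),\quad1\le i\le k .
\]
For large $q$, induction gives $|1-a_i|\le1$ and
\[
  1-a_i=(1-a_0^2)^{2^{i-1}}+O(2^id^3),\qquad1\le i\le k+1 .
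\]
Since $(1-a_0^2)^{2^{k-1}}\le\exp(-q^{3/2}/2)$, both $|1-a_k|$ and $|1-a_{k+1}|$ are at most $d^2$. Stage~3 multiplies $x$ by $1/d$, up to an error $O(\epsilon/d)$. Hence $U_M=(1,0)+O(d^2)$. Both runs have size $O(d)$ before stage~3, and they differ by $O(d^2)$ during it. Thus $\EE_2=O(d)$.

\emph{The estimate.} Introduce a tangent vector $(X,Y)$ of length $\epsilon$ after any step, and propagate it along $U$. We use the norm $\|(X,Y)\|_*=\max(|X|,d^{-3}|Y|)$. A vector introduced in stage~1, or during a cycle, has this norm at most $d$ at the end of that stage or cycle. Each later cycle acts by
\[
  (X,Y)\mapsto\bigl(d^{-1}Y+d^{-1}\phi'(x)X,\,-d^4X\bigr),
  \qquad|d^{-1}\phi'(x)|\le2 .
\]
It multiplies $\|\cdot\|_*$ by at most $3$. Within the cycle, the Euclidean length is at most four times the initial value of $\|\cdot\|_*$.

In the last cycle, $|d^{-1}\phi'(x)|=2|1-a_k|\le2d^2$, so $\|\cdot\|_*$ is multiplied by at most $d$. This compensates for the factor $1/d$ of stage~3. A vector introduced during the last cycle or later never has length greater than $\epsilon/d^2\le d^3$. In all cases the length stays below $4\cdot3^kd\le64q^4d$. Therefore $\EE_S\le64q^4\sqrt T\,d$.

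For large $q$, both $\EE_S$ and $\EE_2$ are at most $d^{1/2}=\exp(-\frac12q\log2)$. The theorem follows, since $T/\log T\sim4q/\log2$ and $(\log2)^2/8>1/20$.
\end{proof}

\section{Conclusions}

For uniformly analytic schemes in which independent round-off errors are not dominated by discretisation errors, the computed stability factor determines the true error up to a subexponential factor, with high probability, once $O(T/\log T)$ guard digits are carried. So does the difference between two independent runs. The order $T/\log T$ is optimal over the class (A1)--(A3), while arbitrary round-off errors can require nearly half of the digits as guard digits.

The examples that show this are nonautonomous and vary with $T$, and we do not know whether a fixed autonomous analytic system can require the full margin. The positive results concern the model~\eqref{eq:model} with independent errors, and make no assertion about deterministic rounding.

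\end{document}
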